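# Randomized Greedy Sampling of Graph Signals: The Price of Subsampling in Expectation and in Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized greedy scheme for sampling bandlimited graph signals inspects $\frac Nk\log\frac1\epsilon$ random nodes per iteration. Hashemi, Shafipour, Vikalo and Mateos bounded the resulting loss in the expected approximation factor by $\epsilon^\beta/c$, where $c$ is the element-wise curvature and $\beta$ is slightly above one. Under an independence assumption, they also bounded the failure probability by a quantity exponentially small in $k$. We ask for the true exponents in both statements. We show that $\beta=2$ and find the leading constant for every $c$. For submodular objectives we give the exact worst-case factor for every $\epsilon$. Individual runs behave very differently. For large $k$, and with no independence assumption, the worst-case probability of falling below the factor $1-e^{-(1-t)/c}/(1+t/c)$ is $\epsilon^t$, up to a factor logarithmic in $1/\epsilon$. Hence a loss of $\delta$ costs about $\frac12N\log\frac1\delta$ evaluations in expectation, but $\Theta(N/\sqrt\delta)$ evaluations at a fixed confidence level.

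**Keywords:** graph signal processing, sampling, weak submodularity, stochastic greedy, tail bounds

## 1. Introduction

Consider a random bandlimited signal on a graph with $N$ nodes, of which only $k$ can be measured. A standard way to choose them is to add, one at a time, the node that most reduces the mean square error (MSE) [2]. For a monotone submodular objective, this rule attains a fraction $1-1/e$ of the optimum [3] and uses $O(Nk)$ evaluations of marginal gains.

Restricting each iteration to $\frac Nk\log\frac1\epsilon$ random candidates lowers the cost to about $N\log\frac1\epsilon$. The expected factor is then at least $1-e^{-(1-\epsilon)}\ge1-1/e-\epsilon$ [4, 5], and weakly submodular versions appear in [6, 7]. Hashemi, Shafipour, Vikalo and Mateos [1] applied this scheme to graph signals and gave two guarantees in terms of the maximum element-wise curvature $c$:

- The expected factor is at least $1-e^{-1/c}-\epsilon^\beta/c$. Here $\beta\ge1$ accounts for sampling without replacement, and $\beta\to1$ as $k\to\infty$.
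- If the ratios of randomized to greedy gains are independent across iterations, the factor is at least $1-e^{-1/(2c)}$ with probability $1-e^{-0.088k}$.

The journal version [8] retains an independence assumption. In [9] it is shown that a fixed sample size can prevent exact recovery of the optimal set, and growing samples are proposed. For submodular objectives, deterministic schemes reach $1-1/e-\delta$ with $O(N/\delta)$ evaluations [10, 11]. To our knowledge, all previous bounds on the expected loss of the fixed-size scheme are linear in $\epsilon$ for large $k$, and its worst-case tail has not been determined.

In this paper, we determine how both guarantees depend on $\epsilon$. First, we prove that the expected loss is quadratic in $\epsilon$. Then, we find the exponent of the failure probability for every target below $1-e^{-1/c}$. Both answers involve the increasing function

$$\Gamma_c(t)=\frac{e^{-(1-t)/c}}{1+t/c}=e^{-1/c}\Big(1+\frac{t^2}{2c^2}+O(t^3)\Big),\qquad 0\le t\le1. \tag{1}$$

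The worst expected relative gap to the optimum is $\Gamma_c(t)$ with $t\approx\epsilon$. The gap exceeded with probability $\pi$ is $\Gamma_c(t)$ with $t\approx\log\pi/\log\epsilon$.

Our proofs borrow two classical ideas. Conforti and Cornuéjols [12] tracked how many optimal elements a greedy run has selected. Fisher, Nemhauser and Wolsey [13] bounded the final gap by earlier gains.

**Notation.** We write $f_o(S)=f(S\cup\{o\})-f(S)$ and $y_+=\max\{y,0\}$. Throughout,

$$\lambda=\log\tfrac1\epsilon,\qquad h(x)=1-e^{-\lambda x},\qquad a=1/c .$$

## 2. Preliminaries and Problem Statement

Let $\mathbf x=\mathbf U\bar{\mathbf x}$, where $\mathbf U\in\mathbb R^{N\times k}$ has orthonormal columns and rows $\mathbf u_j^\top$, and $\bar{\mathbf x}$ has zero mean and covariance $\mathbf P\succ0$. Suppose the nodes in $S$ are measured in white noise of variance $\sigma^2$. The error covariance of the best linear estimator and the reduction in MSE are

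$$\bar{\mathbf\Sigma}_S=\Big(\mathbf P^{-1}+\sigma^{-2}\sum_{j\in S}\mathbf u_j\mathbf u_j^\top\Big)^{-1},\qquad f(S)=\mathrm{Tr}(\mathbf P-\bar{\mathbf\Sigma}_S). \tag{2}$$

A monotone set function with $f(\emptyset)=0$ has *curvature at most* $c\ge1$ if

$$f_o(T)\le c\,f_o(S)\quad\text{for all }S\subseteq T,\ o\notin T. \tag{3}$$

The case $c=1$ is submodularity. For the objective (2), an explicit $c$ is given in [1, Theorem 3]. Like the guarantees in [1], ours use only (3).

> **Algorithm 1: Randomized greedy** [1, 4]
>
> **Input:** $f$, $k\le N$, $\epsilon\in(0,1)$.
>
> 1. Set $S_0=\emptyset$ and $s=\lceil N\lambda/k\rceil$.
> 2. For $j=0,\dots,k-1$, draw $\min\{s,N-j\}$ unselected nodes uniformly without replacement. Form $S_{j+1}$ by adding the drawn node with the largest marginal gain, breaking ties by node index.
> 3. Return $S_k$.

Let $O$ be an optimal set of size $k$, with $f(O)>0$, and let $G=1-f(S_k)/f(O)$ be the *relative gap*. For (2),

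$$\mathrm{Tr}(\bar{\mathbf\Sigma}_{S_k})=(1-G)\,\mathrm{Tr}(\bar{\mathbf\Sigma}_O)+G\,\mathrm{Tr}(\mathbf P).$$

We seek the worst-case quantities

$$\mathsf E_k(\epsilon,c)=\sup\mathbb E[G],\qquad \mathsf P_k(\epsilon,c,\gamma)=\sup\Pr[G>\gamma],$$

where the suprema run over all $N\ge k$ and all $f$ of curvature at most $c$.

## 3. Sharp Guarantees for Randomized Greedy Sampling

All proofs are in the appendices.

### 3.1. Performance in expectation

Let $\rho_1$ be the largest solution of $x=h(x)$ in $[0,1)$, and define

$$\rho=\max\Big\{\rho_1,\frac{\log(2-\epsilon)}{\lambda}\Big\},\qquad T(x)=\int_x^1\frac{dy}{h(y)}=\frac1\lambda\log\frac{e^\lambda-1}{e^{\lambda x}-1},$$

$$w(\epsilon)=1-T(\rho)-\log\rho. \tag{4}$$

**Theorem 1.** *For all $k$, $c\ge1$ and $\epsilon\in(0,1)$, we have $\mathsf E_k(\epsilon,c)\le e^{-w(\epsilon)/c}$. In particular, with $\alpha=1-e^{-w(\epsilon)/c}$,*

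$$\mathbb E\big[\mathrm{Tr}(\bar{\mathbf\Sigma}_{S_k})\big]\le\alpha\,\mathrm{Tr}(\bar{\mathbf\Sigma}_O)+(1-\alpha)\,\mathrm{Tr}(\mathbf P).$$

*For $c=1$ the bound is exact: $\lim_{k\to\infty}\mathsf E_k(\epsilon,1)=e^{-w(\epsilon)}$ for every $\epsilon$. As $\epsilon\to0$,*

$$w(\epsilon)=1-\epsilon^2/2+O(\epsilon^3\log\tfrac1\epsilon).$$

Earlier analyses charge a full loss whenever the sample misses $O$. But a miss is costly only if no equally good node lies in the sample. When such substitutes are absent, the other iterations select nodes of $O$. The gap is then shared among fewer optimal nodes, which raises all later gains. An adversary can therefore exploit the misses only during roughly the last $\epsilon k$ iterations.

For $c>1$ and large $k$, the coefficient of $\epsilon^2$ can be improved, and the improved value is optimal.

**Theorem 2.** *Fix $c\ge1$. As $\epsilon\to0$, both $\liminf_k\mathsf E_k(\epsilon,c)$ and $\limsup_k\mathsf E_k(\epsilon,c)$ equal*

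$$e^{-1/c}\Big(1+\frac{\epsilon^2}{2c^2}+o(\epsilon^2)\Big).$$

Thus the correct exponent is $\beta=2$. Asymptotically, half of the evaluations prescribed by earlier analyses suffice for the same expected factor.

### 3.2. Performance of individual runs

We first observe that the failure probability need not decay with $k$, even for a graph signal with a submodular objective.

**Proposition 1.** *For every $k\ge2$ there is an instance of (2) with $c=1$ such that, for fixed $\epsilon$,*

$$\liminf_{k\to\infty}\Pr\big[f(S_k)\le\tfrac2k f(O)\big]\ge\epsilon .$$

Hence the assumption on the gain ratios in [1, Theorem 2] cannot be dropped. The next theorem gives the guarantee that holds without it.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $c\ge1$, $\epsilon\in(0,1)$ and $t\in(0,1]$,*

$$\epsilon^t\le\liminf_{k\to\infty}\mathsf P_k\big(\epsilon,c,\Gamma_c(t)\big)\le\limsup_{k\to\infty}\mathsf P_k\big(\epsilon,c,\Gamma_c(t)\big)\le Cc^2(1+\lambda t)\,\epsilon^t .$$

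In the extremal instance, one valuable node stays unsampled for $tk$ iterations, which has probability about $\epsilon^t$. Meanwhile the algorithm spends its budget collecting that node's value in small pieces.

Together with Proposition 1, the theorem shows that for large $k$ a target factor $\theta$ is missed with worst-case probability $\epsilon^{t(\theta)+o(1)}$ as $\epsilon\to0$, where

$$t(\theta)=\begin{cases}1,&0<\theta\le\frac1{1+c},\\[2pt] \Gamma_c^{-1}(1-\theta),&\frac1{1+c}<\theta<1-e^{-1/c}.\end{cases}$$

The target $1-e^{-1/(2c)}$ of [1] lies in the first range. It can be raised to $1/(1+c)$ with no change in the exponent.

Now take $\theta=1-e^{-1/c}-\delta$. By (1), $t(\theta)\sim c\sqrt{2e^{1/c}\delta}$ as $\delta\to0$. For fixed $c$, large $k$ and failure probability $\pi\le1/2$, Algorithm 1 therefore requires

$$\lambda=\Theta\big(\delta^{-1/2}\log\tfrac1\pi\big),$$

whereas $\lambda=\frac12\log\frac1\delta+O(1)$ suffices in expectation. Independent restarts do not help. The extremal instance does not depend on $\epsilon$, and on it $m$ runs all fail with probability at least about $\epsilon^{mt}$.

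## 4. Numerical Illustration

The table evaluates the formulas for $c=1$; no simulation is involved. The last column is the lower bound of Theorem 3 at $t=1/2$, where $1-\Gamma_1(1/2)=0.5956\ldots$

| $\epsilon$ | $1-1/e-\epsilon$ | $1-e^{-(1-\epsilon)}$ | Exact factor $1-e^{-w(\epsilon)}$ | Worst-case probability of a factor below $0.596$ |
|---|---|---|---|---|
| 0.2 | 0.4321 | 0.5507 | 0.6135 | $\ge0.44$ |
| 0.1 | 0.5321 | 0.5934 | 0.6292 | $\ge0.31$ |
| 0.01 | 0.6221 | 0.6284 | 0.6321 | $\ge0.10$ |

The experiments in [1] use $\epsilon=0.1$ and $\epsilon=0.01$. The true guarantee for the first value exceeds the previous guarantee for the second, at half the cost.

## 5. Conclusion

We showed that subsampling costs order $\epsilon^2$ in the expected approximation factor and order $1/\log^2(1/\epsilon)$ at a fixed confidence level. The upper bounds apply to every graph signal model (2), stationary or not. Apart from Proposition 1, the matching instances are general set functions satisfying (3), and we do not claim that they are MSE objectives. The exact expected factor for fixed $\epsilon$ and $c>1$ remains open, as does the prefactor in Theorem 3.

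## Appendix A. A single iteration

Normalize $f(O)=1$, and put

$$F_j=f(S_j),\qquad G_j=1-F_j\in[0,1],\qquad g_{j+1}=F_{j+1}-F_j,\qquad r_j=|O\setminus S_j| .$$

Adding the nodes of $O$ to $S_j$ one at a time and using (3) gives

$$G_j\le c\sum_{o\in O\setminus S_j}\ \min_{i\le j}f_o(S_i). \tag{5}$$

Fix the past and list the $n$ unselected nodes in any order. If the first $i-1$ are unsampled, the $i$th is sampled with conditional probability

$$\eta_i=\min\Big\{1,\frac s{n-i+1}\Big\}\ \ge\ p:=1-e^{-\lambda/k}. \tag{6}$$

So the sample meets any $q$ given unselected nodes with probability at least $H_q:=h(q/k)$.

**Lemma 1.** *Let $A$ be a set of unselected nodes with gains $x_1\ge\dots\ge x_r$. Put $x_0=\infty$, $x_{r+1}=0$ and $\bar x_q=(x_1+\dots+x_q)/q$. One iteration is a mixture of experiments indexed by pairs $(q,z)$ with $0\le q\le r$ and $x_q\ge z\ge x_{q+1}$. In experiment $(q,z)$:*

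- *with probability $H_q$, one of the first $q$ nodes of $A$ is chosen, and its conditional mean gain is at least $\bar x_q$;*
- *otherwise, a node of gain $z$ is chosen.*

*Proof.* List the unselected nodes by decreasing gain, breaking ties by index. The chosen node is the first sampled one. It therefore has the law of the first success in independent trials with probabilities $\eta_i$.

Realize the trial at each node of $A$ by two independent coins: a regular coin with success probability $p$, and an extra coin with success probability $(\eta_i-p)/(1-p)$. Give every other node only an extra coin, with success probability $\eta_i$. Some extra coin succeeds, since $\eta_n=1$.

Condition on the first position where an extra coin succeeds. Let $z$ be the gain there and $q$ the number of nodes of $A$ before it. One of these $q$ regular coins succeeds with probability $1-(1-p)^q=H_q$. The $i$th is the first to do so with probability $p(1-p)^{i-1}$. These weights decrease in $i$, so the conditional mean gain is at least $\bar x_q$. ∎

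We also use that $x/h(x)$ is increasing and convex, with limit $1/\lambda$ at $0$. Convexity follows from $y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2$.

## Appendix B. Upper bounds in Theorems 1 and 2

### B.1. Theorem 1

Let $\mu=h(\rho)/\rho$. Since $T(\log(2-\epsilon)/\lambda)=1$, the definition of $\rho$ gives $\mu\le1$ and $T(\rho)\le1$, with equality in at least one of the two. Also $\mu<\lambda$. Define

$$b(x)=\Big(\frac\mu{h(x)}-\frac1x\Big)_+,\qquad \Psi(r)=\exp\Big(a\int_0^{r/k}b\Big),\qquad \psi_r=\frac{\Psi(r-1)}{\Psi(r)}\le1 .$$

The function $\mu x/h(x)-1$ is convex, negative at $0$ and zero at $\rho$. Hence $b$ vanishes on $(0,\rho]$ and is nondecreasing, so $\psi_r$ is nonincreasing in $r$. We claim that

$$\mathbb E[G_{j+1}\Psi(r_{j+1})\mid S_j]\le e^{-a\mu/k}\,G_j\Psi(r_j). \tag{7}$$

Assume $G_j>0$, since otherwise there is nothing to prove. Measure gains in units of $G_j$; they are then at most $1$. Apply Lemma 1 to $A=O\setminus S_j$, with $r=r_j\ge1$. In experiment $(q,z)$, the ratio of the left side of (7) to $G_j\Psi(r)$ is at most

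$$R=(1-H_q)(1-z)+H_q\,\psi_r\,(1-\bar x_q).$$

Put $d_q=1+c(q-1)$. Adding the nodes of $A$ in order and using (3) gives $1\le x_1+c(x_2+\dots+x_r)$. Thus $1\le d_rz$ if $q=0$, and

$$1\le d_q\bar x_q+(d_r-d_q)z\quad\text{if }q\ge1. \tag{8}$$

If $z\ge1/d_r$, then $R\le1-1/d_r$. Otherwise $q\ge1$, and (8) bounds $R$ by an affine function of $z\in[0,1/d_r]$. Evaluating it at the endpoints and using $\psi_r\le\psi_q$, we get in all cases

$$R\le\max\Big\{1-\frac1{d_r},\ \max_{1\le q\le r}\Big[1-H_q+H_q\psi_q\Big(1-\frac1{d_q}\Big)\Big]\Big\}. \tag{9}$$

Bernoulli's inequality gives $1-1/d_q\le(1-1/q)^a$. So the first term of (9) is at most $e^{-a/k}\le e^{-a\mu/k}$. For the second term, $b(x)+1/x\ge\mu/h(x)$ yields

$$\psi_q\Big(1-\frac1q\Big)^a\le\exp\Big(-a\mu\int_{(q-1)/k}^{q/k}\frac{dx}{h(x)}\Big)=y^{a\mu/\lambda},\qquad y=\frac{e^{\lambda(q-1)/k}-1}{e^{\lambda q/k}-1},$$

where both sides vanish for $q=1$. Direct calculation shows $1-H_q+H_qy=e^{-\lambda/k}$. Since $a\mu/\lambda\le1$, concavity gives

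$$1-H_q+H_q\,y^{a\mu/\lambda}\le(1-H_q+H_qy)^{a\mu/\lambda}=e^{-a\mu/k}.$$

This proves (7). Since $\Psi\ge1$ and $\int_0^1b=\mu T(\rho)+\log\rho$,

$$\mathbb E[G_k]\le e^{-a\mu}\Psi(k)=e^{-a[\mu(1-T(\rho))-\log\rho]}=e^{-aw}.$$

The last step uses $(1-\mu)(1-T(\rho))=0$.

For small $\epsilon$ we have $h(1-2\epsilon)>1-2\epsilon$. Hence $\rho=\rho_1>1-2\epsilon$, $\mu=1$, and $1-\rho=\epsilon+O(\epsilon^2\lambda)$. On $[\rho,1]$ we have $b(x)=\epsilon-(1-x)+O(\epsilon^2\lambda)$. Therefore

$$1-w=\int_\rho^1b=\epsilon^2/2+O(\epsilon^3\lambda).\qquad ∎$$

### B.2. Theorem 2

Fix $\eta\in(0,1)$ and let $\epsilon$ be sufficiently small in terms of $\eta$. We show that $\mathbb E[G_k]\le\Gamma_c(t)$ whenever $n=tk$ is an integer and $(1+\eta)\epsilon\le t\le2\epsilon$. By (1), this proves the upper bound.

Put $i=k-n$ and $x=r_i/k$. By (7), $\mathbb E[G_i\Psi(r_i)]\le e^{-a(1-t)}\Psi(k)$. So it suffices to show

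$$\mathbb E[G_k\mid S_i]\le\frac{G_i}{1+at}\exp\Big(-a\int_x^1b\Big). \tag{10}$$

Note that $\int_x^1b\le\min\{1-w,\ (1-x)\epsilon/(1-\epsilon)\}$.

*Case 1: $x<1-\sqrt\epsilon$.* Let $j\ge i$. Integrating $\Pr[g_{j+1}>y\mid S_j]$ over $y$, and using (6), the concavity of $h$ and (5), we obtain

$$\mathbb E[g_{j+1}\mid S_j]\ge\frac{h(r_j/k)}{r_j}\sum_{o\in O\setminus S_j}f_o(S_j)\ge\frac ak\Big(1+\frac{\sqrt\epsilon}2\Big)G_j .$$

Hence $\mathbb E[G_k\mid S_i]\le G_ie^{-at}e^{-at\sqrt\epsilon/2}$. This implies (10), because $t\sqrt\epsilon/2\ge1-w$.

*Case 2: $x\ge1-\sqrt\epsilon$.* Let $\kappa=n/r_i=t/x\le1$ and $r'=r_i-n$. For small $\epsilon$ we have $r'\ge k/\lambda$ and $(1+\kappa)H_{r'}\ge1$. These are the two endpoint cases of

$$q/H_q\le r'+\kappa q,\qquad 0<q\le r', \tag{11}$$

so (11) holds throughout by convexity.

For $i\le j<k$, let $A$ consist of the $r'$ nodes of $O\setminus S_j$ with the largest gains, and let $m_j$ be their mean gain. Let $\chi_j$ indicate that the next chosen node lies in $O$. We claim

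$$\mathbb E[g_{j+1}+\kappa m_j\chi_j\mid S_j]\ge m_j. \tag{12}$$

In experiment $(q,z)$ of Lemma 1, this is clear if $z\ge m_j$. Otherwise $q\ge1$, and the expectation is at least

$$(1-H_q)z+H_q\Big(\frac{r'm_j-(r'-q)z}q+\kappa m_j\Big).$$

This expression is affine in $z$. It is at least $m_j$ at $z=m_j$, and also at $z=0$ by (11). So (12) holds.

The set $O\setminus S_k$ has at least $r'$ nodes, so their mean gain at $S_j$ is at most $m_j$. By (5), $m_j\ge aG_k/r_k$. Moreover,

$$\sum_{j=i}^{k-1}(1-\kappa\chi_j)=n-\kappa(r_i-r_k)=\kappa r_k,$$

and every term of this sum is nonnegative. Summing (12) gives

$$G_i-\mathbb E[G_k\mid S_i]\ge\mathbb E\Big[\sum_{j=i}^{k-1}m_j(1-\kappa\chi_j)\,\Big|\,S_i\Big]\ge a\kappa\,\mathbb E[G_k\mid S_i].$$

Thus $\mathbb E[G_k\mid S_i]\le G_i/(1+at/x)$. Now (10) follows from

$$\log\frac{1+at/x}{1+at}\ge\frac{at(1-x)}{x+at}\ge a(1-x)\frac t{1+t}\ge a(1-x)\frac\epsilon{1-\epsilon}.\qquad ∎$$

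## Appendix C. Upper bound in Theorem 3

We take $C=2^{12}$. The bound exceeds one if $\lambda t<4$. It also exceeds one if $\epsilon>1/(8c\lambda^2)$, since then $\lambda^2\le8e^{\lambda/2}$ gives $\epsilon>(64c)^{-2}$. So assume

$$\lambda t\ge4,\qquad \epsilon\le1/(8c\lambda^2).$$

Below, $o(1)$ refers to $k\to\infty$, uniformly over $N$ and $f$. Conditional expectations are taken given the history.

Put $\vartheta=k^{-3/4}$. For $o\in O$, let $u_j(o)=\min_{i\le j}f_o(S_i)$, which is zero once $o$ is selected. Define the light and heavy masses

$$\ell_j=\sum_{o\in O}\min\{u_j(o),\vartheta\},\qquad W_j=\sum_{o\in O:\ u_j(o)>\vartheta}u_j(o).$$

Both are nonincreasing in $j$, and (5) gives $G_j\le c(\ell_j+W_j)$.

**Lemma 2.** *With probability $1-o(1)$, the following hold for all $i\le k$, where $\tau=i/k$:*

$$G_i\le\frac1{1+a\tau}+\tau(W_i+a\epsilon)+o(1), \tag{13}$$

$$G_k\le e^{-a(1-\tau)}G_i+\frac1k\sum_{j=i}^{k-1}(W_j+a\epsilon)+o(1). \tag{14}$$

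*Proof.* By (6) and $h(x)\ge(1-\epsilon)x$,

$$\Pr[g_{j+1}>y]\ge\frac{1-\epsilon}k\,\#\{o:u_j(o)>y\}.$$

Integrating over $0<y<\vartheta$ gives

$$\mathbb E[\min\{g_{j+1},\vartheta\}]\ge\frac{(1-\epsilon)\ell_j}k\ge\frac{aG_j-W_j-a\epsilon}k .$$

Let $M_j$ be the martingale obtained by summing the centered variables $\min\{g_i,\vartheta\}$ over $i\le j$. Put $\zeta=k^{-1/8}$. By the maximal Azuma inequality, $\max_j|M_j|\le\zeta$ with probability at least $1-2e^{-k^{1/4}/2}$. We work on this event.

Since $\ell_j$ is nonincreasing,

$$1-G_i\ge\tau(1-\epsilon)\ell_i-\zeta\ge\tau(aG_i-W_i-a\epsilon)-\zeta,$$

which gives (13). Next,

$$G_{j+1}+M_{j+1}\le\Big(1-\frac ak\Big)(G_j+M_j)+\frac{W_j+a\epsilon+\zeta}k .$$

Iterating from $j=i$ gives (14), with error at most $3\zeta$. ∎

**Lemma 3.** *For fixed $\xi,\delta,v>0$ and all $j\le k$,*

$$\Pr[W_j>\delta,\ F_j\le v]\le e^{\xi v}\Big(1+\frac1{\xi\delta}\Big)\epsilon^{j/k}+o(1).$$

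*Proof.* Let $\phi(y)=1-e^{-\xi y}$ and $Z_j=e^{-\xi F_j}\phi(W_j)$. Then $Z_j$ is nonincreasing and $Z_0\le1$. Fix a history with $W_j>0$. Let $X=1-Z_{j+1}/Z_j\ge0$, and let $B$ be the conditional probability that $g_{j+1}>\vartheta$. We bound $\mathbb E[X]$ in two ways.

First, $g_{j+1}>\vartheta$ implies $X\ge\phi(\vartheta)$. So $\mathbb E[X]\ge B\phi(\vartheta)$.

Second, consider a node $o$ with $u=u_j(o)>\vartheta$. Every node ranked before it has gain above $\vartheta$. By (6), it is chosen with probability at least $(1-B)p$. In that case $g_{j+1}\ge u$ and $W_{j+1}\le W_j-u$, so

$$X\ge1-\frac{e^{-\xi u}\phi(W_j-u)}{\phi(W_j)}=\frac{\phi(u)}{\phi(W_j)} .$$

Summing over these nodes and using the subadditivity of $\phi$ gives $\mathbb E[X]\ge(1-B)p$.

Together, the two bounds give

$$\mathbb E[X]\ge\Big(\frac1p+\frac1{\phi(\vartheta)}\Big)^{-1}=(1-o(1))\frac\lambda k .$$

Hence $\mathbb E[Z_j]\le\epsilon^{j/k}+o(1)$. Markov's inequality and $1/\phi(\delta)\le1+1/(\xi\delta)$ finish the proof. ∎

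*Proof of the upper bound.* For integers $n\ge0$, put

$$\tau_n=t+\frac{n-1}\lambda,\qquad j_n=\lceil k\tau_n\rceil,\qquad \delta_n=\frac{a^2e^{-n/2}}{64\lambda},\qquad \Delta=\frac{a^2t}{8\lambda}.$$

We have $\Gamma_c'(\tau)=a^2\tau\,\Gamma_c(\tau)/(1+a\tau)\ge a^2\tau/(2e)$ and $\tau_0\ge3t/4$. Therefore

$$\Gamma_c(t)\ge\Gamma_c(\tau_0)+\Delta\ge e^{-a}+\Delta. \tag{15}$$

Our assumptions also give

$$a\epsilon\le\Delta/4,\qquad \frac1\lambda\sum_n\delta_n\le t\delta_0=\Delta/8 .$$

Call $n$ *bad* if $\tau_n<1$ and $W_{j_n}>\delta_n$. Suppose that the event of Lemma 2 holds, that $k$ is large, and that $G_k>\Gamma_c(t)$.

If no index were bad, then (13), (14) at $i=j_0$ and the monotonicity of $W_j$ would give $G_k\le\Gamma_c(\tau_0)+\Delta/2+o(1)$. This contradicts (15). So there is a last bad index $n$.

We claim that $F_{j_n}\le\tau_{n+1}$. This is trivial if $\tau_{n+1}\ge1$. Otherwise, (14) at $i=j_{n+1}$ gives

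$$G_k\le e^{-a(1-\tau_{n+1})}G_{j_{n+1}}+\Delta/2+o(1).$$

By (15), $G_{j_{n+1}}\ge e^{-a\tau_{n+1}}\ge1-\tau_{n+1}$, and the claim follows.

Now apply Lemma 3 with $\xi=1/t$ to each of the finitely many $n$ with $\tau_n<1$. Since $\tau_{n+1}/t\le1+n/4$ and $\epsilon^{\tau_n}=e^{1-n}\epsilon^t$,

$$\Pr[G_k>\Gamma_c(t)]\le\sum_{n\ge0}e^{1+n/4}\,(1+64c^2\lambda t)\,e^{n/2}\,e^{1-n}\,\epsilon^t+o(1).$$

The sum is at most $34(1+64c^2\lambda t)\epsilon^t\le Cc^2(1+\lambda t)\epsilon^t$. ∎

## Appendix D. Matching instances

All instances have $N=k+2k^3$ nodes. Uniformly over the run, the sample then meets $q\le k$ given unselected nodes with probability $h(q/k)+O(1/k)$. A given node stays unsampled for $tk+O(1)$ iterations with probability $\epsilon^t+o(1)$. By (6), with probability $1-o(1)$ every sample meets each of two given classes of $k^3$ nodes, and we assume below that this happens.

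### D.1. Proposition 1

Take a graph with $k$ connected components $C_1,\dots,C_k$, where $C_1$ is a single node. Let the columns of $\mathbf U$ be their normalized indicator vectors, which span the kernel of the Laplacian. Let $\sigma^2=1$ and $\mathbf P=\mathrm{diag}(1,k^{-2},\dots,k^{-2})$.

Then $\bar{\mathbf\Sigma}_S$ is diagonal, with entries $(1/\mathbf P_{ii}+|S\cap C_i|/|C_i|)^{-1}$. So $f$ is a sum of concave functions of counts and is submodular. We have $f(O)\ge f(C_1)=1/2$, while $f(S)<1/k$ whenever $S$ misses $C_1$. That node is never sampled with probability $\epsilon+o(1)$. ∎

### D.2. Lower bounds in Theorems 1 and 2

We modify the usual product-form worst case for greedy selection. Take disjoint classes $D_1$, $D_2$, $A$, indexed in this order, with $|D_1|=|D_2|=k^3$ and $|A|=m$. For a set $S$, let $y_1,y_2,x$ be its counts in these classes.

Put $B(x)=(c-1)(x-1)_+$ and $d=m+B(m)$. For integers $L\ge0$ and $0\le K\le B(m)$, define

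$$\varphi(x,y)=x+\min\{B(x)+y,K\}+(B(x)-K)_+,$$

$$f^{m,L,K}(S)=1-\Big(1-\frac1d\Big)^{\min\{y_1,L\}}\Big(1-\frac{\varphi(x,y_2)}d\Big).$$

The increment of $\varphi$ in $x$ always lies in $[1,c]$, and it equals $1$ at $x=0$. Its increment in $y$ is $\min\{1,(K-B(x)-y)_+\}$, which is nonincreasing in both arguments. Also $0\le\varphi\le d=\varphi(m,0)$. It follows that $f^{m,L,K}$ is monotone, satisfies (3), and attains its maximum $1$ at $A$.

Fix $r\in(0,1)$ such that $\sigma_r:=1-T(r)-(c-1)(1-r)\ge0$. Take

$$m=k,\qquad L=\lfloor k\sigma_r\rfloor,\qquad K=\lfloor(c-1)(1-r)(k-1)\rfloor .$$

The algorithm first selects $L$ nodes of $D_1$ and then $K$ nodes of $D_2$, each winning a tie. In the remaining $kT(r)+O(1)$ iterations, only nodes of $A$ affect the value.

During these iterations, the number $q$ of unselected nodes of $A$ drops by one with probability $h(q/k)+O(1/k)$. Since $h$ is Lipschitz, the inequalities of Azuma and Grönwall show that $q/k$ converges in probability to the solution of $\dot\varrho=-h(\varrho)$, $\varrho(0)=1$. This solution equals $r$ at time $T(r)$.

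At the end $\varphi=x+\max\{K,B(x)\}$, so $\varphi/d\to1-r$. Consequently

$$G\to r\,e^{-a\sigma_r}\quad\text{in probability.}$$

For $c=1$ and $r=\rho$, this limit is $e^{-w}$, which completes the proof of Theorem 1.

For general $c$ and small $\epsilon$, take $r=1-a\epsilon$. Then $T(r)=a\epsilon+a\epsilon^2+o(\epsilon^2)$, and the logarithm of the limit is $-a+a^2\epsilon^2/2+o(\epsilon^2)$. This completes the proof of Theorem 2. ∎

### D.3. Lower bound in Theorem 3

The case $t=1$ follows from Proposition 1, so let $t<t'<1$. Take the function $f^{k-1,k,0}$, which does not depend on $D_2$, and let $d=1+c(k-2)$ be its parameter. Add one node $o$, and index the class $D_2$ first. With $J=\lceil t'k\rceil$ and $v=J/(J+d)$, put

$$f(S)=v\min\Big\{1,\ \mathbf 1[o\in S]+\frac{y_2}J\Big\}+(1-v)f^{k-1,k,0}(S).$$

The first term is submodular, so $f$ satisfies (3). Its maximum $1$ is attained at $A\cup\{o\}$.

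With probability $\epsilon^{t'}+o(1)$, the node $o$ is not sampled during the first $J$ iterations. On this event, all sampled nodes in those iterations have the same gain $v/J=(1-v)/d$, so nodes of $D_2$ are chosen. The first term is then saturated, and the remaining $k-J$ choices fall in $D_1$. Thus

$$G=(1-v)\Big(1-\frac1d\Big)^{k-J}\to\Gamma_c(t')>\Gamma_c(t).$$

Letting $t'\downarrow t$ proves the lower bound. ∎

## References

[1] A. Hashemi, R. Shafipour, H. Vikalo, and G. Mateos, "Sampling and reconstruction of graph signals via weak submodularity and semidefinite relaxation," *ICASSP*, 2018; arXiv:1711.00142.

[2] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Trans. Signal Process.*, 2018.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, 1978.

[4] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause, "Lazier than lazy greedy," *AAAI*, 2015.

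[5] N. Buchbinder, M. Feldman, and R. Schwartz, "Comparing apples and oranges: Query tradeoff in submodular maximization," *SODA*, 2015.

[6] R. Khanna, E. Elenberg, A. G. Dimakis, S. Negahban, and J. Ghosh, "Scalable greedy feature selection via weak submodularity," *AISTATS*, 2017.

[7] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," *ICML*, 2019.

[8] A. Hashemi, R. Shafipour, H. Vikalo, and G. Mateos, "Towards accelerated greedy sampling and reconstruction of bandlimited graph signals," arXiv:1807.07222.

[9] A. Hashemi, H. Vikalo, and G. de Veciana, "Performance-complexity tradeoffs in greedy weak submodular maximization with random sampling," arXiv:1907.09064.

[10] W. Li, M. Feldman, E. Kazemi, and A. Karbasi, "Submodular maximization in clean linear time," arXiv:2006.09327.

[11] A. Kuhnle, "Quick streaming algorithms for maximization of monotone submodular functions in linear time," *AISTATS*, 2021.

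[12] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Appl. Math.*, 1984.

[13] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Program. Study*, 1978.
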